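# Gossiping with Time Stamp Errors: A Sharp Threshold for the True Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson gossip network is studied in which every transmission adds an i.i.d. error $Z$ to the packet's time stamp, and every node keeps the packet with the largest stamp. The true age of information (AoI) is shown to have a threshold in the parameter $v=\lambda\inf_{\theta>0}\mathrm E[e^{\theta Z}]/\theta$, where $\lambda$ is the gossip rate. Suppose that $\mathrm P(Z>0)>0$ and that $Z$ has all exponential moments. In the fully connected network of $n$ nodes, the true average AoI is then asymptotic to an explicit multiple of $\log n$ if $v<1$, and of $\log^2 n$ if $v=1$. If $v>1$, it is *infinite* for all large $n$, even when the errors are unbiased. At the threshold, the limiting distribution of the AoI is also identified. For unbiased errors with $v<1$, and any topology with incoming rates at most $\lambda$, errors multiply the average AoI by at most $1/(1-v)$, up to an additive constant. This factor is best possible. For Gaussian errors, the results give the asymptotically optimal gossip rate and per-hop stamp discount.

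## I. Introduction

Age of information (AoI) is computed from time stamps [1]. Siddiky and Arafa [2] asked what is lost when these stamps are wrong, and introduced a trade-off between timeliness and credibility. In their single-hop model, unbiased errors leave the average AoI unchanged, so credibility enters as a separate mean-square penalty. Their motivating concern, however, is the quality of decisions based on erroneous stamps. In a network, the most basic such decision is which of two packets to keep. Keeping the larger stamp favors positive errors, and the favored errors are then forwarded. This paper determines the effect of that selection on the true AoI.

With exact stamps, fully connected gossip has age of order $\log n$ [3]. Kaswan and Ulukus [4] showed that an adversary who rewrites stamps at one node can raise this to order $n$. Random degradation of packet contents, with exact stamps, is treated in [5].

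The closest mathematical work lies outside the AoI literature. Muniraju, Tepedelenlioglu and Spanias [6] showed that max-consensus drifts under additive noise. They bounded the drift by large deviations and proposed a compensation, in a model without fresh samples. Ma and Maillard [7] studied minimum-weight paths with signed weights in sparse random graphs, a static analogue of our regime $v<1$. To our knowledge, the true AoI under random per-hop stamp errors has not been determined before.

We add an i.i.d. error to the stamp at each transmission. The relevant parameter $v$ is the top speed at which selection can push stamps forward, to be compared with the unit speed of real time. For the fully connected network, with gossip rate $\lambda$ and $\mathcal N(0,\sigma^2)$ errors, Theorems 1–3 give the following.

| Regime | True average AoI for large $n$ |
|---|---|
| $\lambda\sigma=xe^{-x^2/2}$ with $0<x<1$ | $\sim \sigma\log n\,/\,(x(1-x^2))$ |
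| $\lambda\sigma=e^{-1/2}$ | $\sim(\sigma/6)\log^2 n$ |
| $\lambda\sigma>e^{-1/2}$ | $\infty$ |

In the last regime the network eventually rejects every new sample. Resetting stamps that lie in the future still leaves an AoI of order at least $n$. Unbiased Gaussian noise therefore does as much damage, in order of magnitude, as the adversary of [4]. For unbiased errors, Theorem 4 gives the exact worst-case loss factor over all topologies with bounded incoming rates.

Our tools come from branching random walks, whose speed formula and many-to-one identity are classical [8]. The analysis at the threshold borrows the cutoff idea of Brunet and Derrida [9], moment estimates in a strip as in [10], and the derivative martingale argument of Lalley and Sellke [11].

## II. System Model and Problem Formulation

There are $n$ nodes monitoring one process. Node $j$ takes samples at Poisson rate $\mu_j$ and stamps them exactly. Node $i$ sends a copy of its packet to node $j$ at Poisson rate $\lambda_{ij}$, where $\sum_i\lambda_{ij}\le\lambda$. In the *fully connected* network, $\lambda_{ij}=\lambda/(n-1)$ for $i\ne j$ and $\mu_j=\mu/n$, with $\lambda,\mu>0$ fixed.

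Transmissions are instantaneous. A packet sent with stamp $s$ arrives with stamp $s+Z$, where $Z$ is drawn independently for each transmission. A node stores one packet, and replaces it whenever a received packet or a new sample has a larger stamp. No other information, such as a sequence number, is used.

We assume throughout that $\mathrm P(Z>0)>0$. Zero mean is assumed only where stated. Define
$$
M(\theta)=\mathrm E[e^{\theta Z}],\qquad v=\inf_{\theta>0}\frac{\lambda M(\theta)}{\theta}\in(0,\infty]. \tag{1}
$$

The *perceived age* of a node is the current time minus its stamp. Its *true age* is the time since its sample was taken. Nodes start empty, and an empty node has perceived age $\infty$ and true age equal to the elapsed time.

A *path* $p$ moves forward in time, either staying at a node or jumping along a transmission. It has a duration $|p|$, a *gain* $G(p)$ equal to the sum of its errors, and a *cost* $V(p)=|p|-G(p)$. Extend the Poisson processes to negative times and fix a node $j$. A path is *complete* if it starts at a sample and ends at node $j$ at time $0$.

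Suppose the system starts at time $-t$. By induction over events, the perceived age of $j$ at time $0$ is the least cost of a complete path of duration at most $t$. The true age is the duration of the minimizer. This is well defined because paths from different samples almost surely have different costs.

As $t\to\infty$, the perceived age decreases to a limit $X$ and the true age increases to a limit $T$. Let $A$ be the least duration of a complete path, which is the age without errors. We study
$$
\Delta=\mathrm E[T],\qquad \widehat\Delta=\mathrm E[X],\qquad \Delta^\circ=\mathrm E[A]. \tag{2}
$$
By monotone convergence, $\Delta$ is the long-term average true AoI.

Consider paths of duration $t$ that end at a given node and time. The expected number with jumps at times $dt_1,\dots,dt_k$ and errors in $dz_1,\dots,dz_k$ is at most
$$
\lambda^k\prod_{i=1}^k dt_i\,\mathrm P(Z\in dz_i). \tag{3}
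$$
Hence, if $\theta>0$ and $M(\theta)<\infty$, the sum $\sum_{|p|=t}e^{\theta G(p)-\lambda M(\theta)t}$ is a supermartingale in $t$. The maximal inequality gives
$$
\mathrm P\big(\theta G(p)-\lambda M(\theta)|p|\ge y\text{ for some such }p\text{ of any duration}\big)\le e^{-y}. \tag{4}
$$
In particular, there is a variable $Y\ge0$ with $\mathrm E[Y]\le1/\theta$ such that all these paths satisfy
$$
V(p)\ge\big(1-\lambda M(\theta)/\theta\big)|p|-Y. \tag{5}
$$
In the fully connected network, (3) is exact, and (3) and (4) also hold for paths that start at a given node and time.

We write $L=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between lines.

## III. The Fully Connected Setting

### A. Constructing Paths of Large Gain

**Embedding.** In a branching random walk (BRW) of rate $\lambda$, the cost of every particle grows at unit speed. Each particle gives birth at Poisson rate $\lambda$, and the child's cost is the parent's cost minus an independent copy of $Z$. Its expected path counts are given by (3).

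Fix $\varepsilon\in(0,1)$. Place particles on distinct nodes, and allow them to be deleted by any rule that does not look ahead. While there are $N\le\varepsilon n$ particles, proceed as follows.

- Accept a transmission from an occupied node to a vacant node as a birth with probability $(1-\varepsilon)(n-1)/(n-N)$.
- If immigration is wanted, accept a sample at a vacant node as a new particle of cost $0$ with probability $(1-\varepsilon)n/(n-N)$.

The result is exactly a BRW of rate $(1-\varepsilon)\lambda$, with optional Poisson immigration of rate $(1-\varepsilon)\mu$. Its particles are network paths ending at distinct nodes. If more than $\varepsilon n$ particles are created, we say that the embedding *fails* and continue the BRW with independent randomness. The construction of births also works backward in time.

**Expansion.** Put $g(u)=\inf_{\theta\ge0}(\lambda M(\theta)-\theta u)$, and suppose $0<\gamma<g(u)$. Cramér's theorem in $\mathbb R$, which needs no moment assumption [12], shows that the expected number of BRW particles with gain at least $u\tau$ at time $\tau$ is $e^{\tau(g(u)+o(1))}$. Fix $\tau$ for which this number exceeds $e^{\gamma\tau}$.

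Now lower the rate to $(1-\varepsilon)\lambda$. Delete an entire family as soon as it has more than $K$ births or an error below $-K$. For small $\varepsilon$ and large $K$, the expectation still exceeds $e^{\gamma\tau}$. With $\delta=\varepsilon/(K+2)$, any $k\le\delta n$ such families embed without failure. Their counts are independent and bounded, so Hoeffding's inequality gives $\eta>0$ with the following property.

**(E)** From any $k\le\delta n$ nodes, with probability at least $1-e^{-\eta k}$, at least $e^{\gamma\tau}k$ nodes are reached by paths of duration $\tau$ and gain at least $u\tau$. These paths have at most $K$ jumps, each with error at least $-K$.

We iterate (E) over blocks of length $\tau$, keeping at most $\lfloor\delta n\rfloor$ nodes each time. Starting from $k_0$ nodes, $R$ consecutive blocks all succeed with probability at least
$$
\big(1-e^{-\eta\lfloor\delta n\rfloor}\big)^R\prod_{k\ge k_0}(1-e^{-\eta k}). \tag{6}
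$$
For $R\le n^2$ and large $n$, this exceeds a constant $p_0>0$. It tends to $1$ if $k_0\to\infty$.

Finally, let $A'$ be the least duration of a complete path that uses only nonnegative errors. Backward in time, the set of nodes that can reach $j$ in this way grows from size $k$ at rate $\lambda\mathrm P(Z\ge0)k(n-k)/(n-1)$. Thus $A'$ is bounded by a sum of exponential variables of total mean $O(L)$. Minkowski's inequality gives
$$
\mathrm E[(A')^m]=O(L^m)\quad\text{for each fixed }m\ge1. \tag{7}
$$

### B. Below the Threshold

Assume that $M$ is finite on $\mathbb R$ and that $v<1$. We recover the true age by differentiating the perceived age with respect to the price of time. For $\alpha>v$, let
$$
X^\alpha=\inf_{p\text{ complete}}\big(\alpha|p|-G(p)\big).
$$
Let $\theta(\alpha)$ be the smaller positive root of $\lambda M(\theta)=\alpha\theta$. By strict convexity, $\lambda M'(\theta(\alpha))<\alpha$.

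For $\theta$ slightly larger than $\theta(\alpha)$, (3) gives
$$
\mathrm E[e^{-\theta X^\alpha}]\le\frac\mu n\int_0^\infty e^{-(\alpha\theta-\lambda M(\theta))t}\,dt=O(1/n).
$$
By Jensen's inequality, $\mathrm E[X^\alpha]\ge(L-O(1))/\theta$.

For the matching upper bound, take $u=\lambda M'(\theta(\alpha))$. Then $g(u)=\theta(\alpha)(\alpha-u)>0$. Fix $0<\gamma<g(u)$ and work backward from $(j,0)$. The following three steps succeed with probability tending to $1$.

1. Within time $\sqrt L$, we find $L^{1/3}$ distinct nodes that transmit to $j$ with nonnegative error.
2. By (6), at most $\lceil L/(\gamma\tau)\rceil$ blocks extend these to $\lfloor\delta n\rfloor$ nodes.
3. Within a further time $\sqrt L$, one of these nodes has a sample.

On this event, $X^\alpha\le(\alpha-u)L/\gamma+O(\sqrt L)$. Since $X^\alpha\le\alpha A'$, (7) shows that the exceptional event adds at most $o(L)$ to the mean. Letting $\gamma\uparrow g(u)$ and $\theta\downarrow\theta(\alpha)$, we obtain
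$$
\mathrm E[X^\alpha]/L\to1/\theta(\alpha). \tag{8}
$$

By (5), the infimum $X=X^1$ is attained. Its minimizer shows that $X^{1\pm\epsilon}\le X\pm\epsilon T$. Hence, for $0<\epsilon<1-v$,
$$
\frac{\mathrm E[X^{1+\epsilon}]-\mathrm E[X]}{\epsilon}\le\Delta\le\frac{\mathrm E[X]-\mathrm E[X^{1-\epsilon}]}{\epsilon}. \tag{9}
$$
Divide by $L$, let $n\to\infty$, and then let $\epsilon\to0$. Implicit differentiation shows that the derivative of $1/\theta(\alpha)$ is $1/[\theta(\alpha)(\alpha-\lambda M'(\theta(\alpha)))]$. This establishes our first result.

**Theorem 1.** *In the fully connected network, suppose that $M$ is finite on $\mathbb R$ and $v<1$. Let $\theta$ be the smaller positive root of $\lambda M(\theta)=\theta$. Then*
$$
\widehat\Delta\sim\frac{\log n}{\theta},\qquad \Delta\sim\frac{\log n}{\theta\,(1-\lambda M'(\theta))}.
$$

### C. Above the Threshold

No moment assumption is needed here. First note that $g(u)>0$ whenever $0<u<v$. Indeed, for $u<w<v$ and $\theta\ge0$,
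$$
\lambda M(\theta)-\theta u\ge(1-u/w)\lambda M(\theta)\ge(1-u/w)\lambda\mathrm P(Z\ge0).
$$
We next show the following, for any value of $v$.

**(R)** If $0<u<v$ and $n$ is large, then almost surely, for all large $t$, every node at time $0$ is joined to every node at time $t$ by a path of gain at least $ut$.

Choose $u'\in(u,v)$. A *trial* starts at one node and iterates (E), with gain rate $u'$, for $R$ blocks or until the first failure. After a success, select any endpoint. After a failure, select an endpoint of the preceding block, or the starting node if there is none, and stay there during the failed block.

The selected path has $G(p)-u|p|\ge(u'-u)R\tau$ after a success, and $G(p)-u|p|\ge-u\tau$ otherwise. Fix $R$ with $p_0(u'-u)R>u$, and concatenate trials. By the strong law, $G(p)-u|p|$ grows at least linearly along the ends of the trials.

Follow this path through the last trial completed by time $t-\sqrt t$. Then move to the desired node, if necessary, by one transmission with nonnegative error. By the Borel–Cantelli lemma, such a transmission is available for all large $t$. This proves (R).

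If $v>1$, apply (R) with $u>1$ from the time of the first sample. Every perceived age tends to $-\infty$. New samples have perceived age $0$, so they are eventually all rejected, and $\Delta=\infty$.

**Capping.** A natural safeguard is to replace any received stamp that lies in the future by the current time. New samples are then always accepted.

With capping, the perceived age of a packet is at least the cost of its path. Once a complete path with nonnegative errors is available, the perceived age of $j$ is at most $A'$. Before that, its true age is at most $A'$. So if $v<1$, (5) and (7) bound the expected true age by $O(L)$ at all times.

Now suppose that $v>1$ and $Z$ is unbounded above. Use (E) with $u=1$, and call a node *good* if its perceived age is at most $B=\tau+K^2$. A path in (E) has nonpositive cost, and each of its final segments has cost at most $B$. Even with capping, such a path therefore leads from a good node to a good node.

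Fix $t\ge2n$. Each new sample creates a good node. By (6), an attempt to grow this node into $\lfloor\delta n\rfloor$ good nodes takes time $O(L)$ and succeeds with probability at least $p_0$. Repeat such attempts from time $t-2n$, and apply (6) again after the first success. With probability $1-o(1)$, at least $\lfloor\delta n\rfloor$ nodes have perceived age at most $B+\tau$ at every time in $[t-n,t]$. Call this event $\mathcal E$.

A *reset* is an arrival with perceived age $0$. In the states allowed by $\mathcal E$, a node is reset by samples at rate $\mu/n$, and by transmissions at rate at least
$$
\rho=\tfrac12\lambda\delta\,\mathrm P(Z\ge B+\tau)>0.
$$
Both kinds have the same effect on the perceived ages. We may therefore first generate the times and receivers of all resets, together with all other transmissions. These determine $\mathcal E$. We then assign the origins of the resets independently, in proportion to their rates. On $\mathcal E$, each reset in $[t-n,t]$ is a sample with probability at most $\mu/(\rho n)$.

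Trace the packet held by $j$ at time $t$ backward, revealing origins as they are met. Fix $\epsilon\in(0,1)$. By (3), with probability $1-o(1)$, no path of duration $\epsilon n$ ending at $(j,t)$ has more than $3\lambda\epsilon n$ jumps. By a union bound over the steps of the trace, the true age is at most $\epsilon n$ with probability at most $3\lambda\mu\epsilon/\rho+o(1)$. This is below $1/2$ for small $\epsilon$. We collect these conclusions.

**Theorem 2.** *Consider the fully connected network, with $n$ sufficiently large.*

1. *If $v>1$, then almost surely only finitely many samples are ever accepted, and $\Delta=\infty$.*
2. *With capping, the expected true age is $O(\log n)$ at all times if $v<1$. If $v>1$ and $Z$ is unbounded above, it is at least $cn$ at all times $t\ge2n$.*

If $M(\theta)=\infty$ for all $\theta>0$, then $v=\infty$ at every gossip rate, however small the variance of $Z$. A mean-square constraint alone therefore cannot certify credibility in networks of arbitrary size.

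## IV. The Critical Setting

We remain in the fully connected network, without capping. Assume that $M$ is finite on $\mathbb R$ and that $v=1$. We will find the limiting law and mean of $T/L^2$.

Let $\theta_*$ attain the infimum in (1). Rescale time and errors so that $\theta_*=1$, which gives $\lambda M(1)=\lambda M'(1)=1$.

Let $S_r$ equal $r$ minus a compound Poisson process with jump measure $\lambda e^z\mathrm P(Z\in dz)$. This process is centered, jumps at rate $1$, and has variance $\kappa=\lambda M''(1)$ per unit time. For paths with one given endpoint, (3) becomes the many-to-one identity
$$
\mathrm E\sum_{|p|=r}F(\text{running cost of }p)=\mathrm E\big[e^{S_r}F((S_s)_{s\le r})\big],\qquad F\ge0. \tag{10}
$$
Also, (4) says that some such path has cost at most $-y$ with probability at most $e^{-y}$.

Let $H$ be the time taken by a three-dimensional Bessel process to go from $0$ to $1$. Thus
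$$
\mathrm E[e^{-\xi H}]=\frac{\sqrt{2\xi}}{\sinh\sqrt{2\xi}},\qquad \mathrm E[H]=\frac13.
$$
Let $\pi$ be the law of $H/\kappa$, which is continuous. Set
$$
\ell=\log L,\qquad a_\pm=2\ell\pm\sqrt\ell,\qquad b_\pm=L\pm\ell^2,
$$
$$
t_0=\lceil\sqrt L\rceil,\qquad s_n=L^2\ell^3,\qquad m_n=L+\ell-\log\ell .
$$
We split complete paths at time $-t_0$ into an *early* part and a *late* part. The early parts obey a law of large numbers, and the late parts sample from them.

### A. Random Walk Estimates

We use three standard facts about $S$, which is centered and has all exponential moments [8], [13], [14].

**(F1)** For $w\ge1$, $r>0$, real $x$ and either sign,
$$
\mathrm P\big(\inf_{s\le r}\pm S_s\ge-w\big)\le \frac{Cw}{\sqrt r},\qquad \mathrm P(x-1\le S_r\le x)\le \frac C{\sqrt r},
$$
$$
\mathrm P\big(\sup_{s\le r}|S_s|\le w\big)\le Ce^{-cr/w^2},\qquad \mathrm P\big(\sup_{s\le r}|S_s|\ge w\big)\le Ce^{-c\min(w,\,w^2/r)}.
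$$

**(F2)** Overshoots over a level, in either direction, have exponential tails uniformly in the level.

**(F3)** Kill $S$ at a single barrier, at distance $d$ from its start. For $\delta\le1$, the expected time spent at distances in $[d',d'+\delta]$ from the barrier is at most $C(1+\min(d,d'))$. For an upper barrier and fixed $\delta$, it is $(c_0+o(1))\delta d'$ as $d\ge d'\to\infty$, where $c_0>0$. This is the ladder-height formula [13, Thm. VI.20] combined with the renewal theorem.

Let $(a,b)$ be either $(a_+,b_+)$ or $(a_-,b_-)$, and kill $S$ when it leaves $(-a,b)$. For a starting point $y$ in this strip, define
$$
q_r(y,x)=\mathrm E_y\big[e^{S_r-x};\,S_r\le x,\ \text{alive at }r\big].
$$
Write $w=1+a+y$ and $z=z(x)=\ell^2+|L-x|$, and let $\mathcal R=[L-\sqrt L,\,L-\ell^3]$. We claim that
$$
\int_0^\infty q_r(y,x)\,dr\le Cwz/L, \tag{11}
$$
$$
\int_{tL^2}^\infty q_r(0,x)\,dr\le Ce^{-c_1t}\,\ell z/L\qquad(t\ge0), \tag{12}
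$$
$$
\sup_r q_r(y,x)\le Cw^3z\ell^3/L^3\qquad(x\in\mathcal R), \tag{13}
$$
and that, for each fixed interval $I\subset[0,\infty)$, uniformly in $x\in\mathcal R$,
$$
\int_{L^2I}q_r(0,x)\,dr=\big(2c_0\pi(I)+o(1)\big)\,\ell z/L. \tag{14}
$$

*Proof of (11) and (12).* The expected time in $[x'-1,x']$ is at most $Cw(1+|b-x'|)/L$. For $x'\le L/2$, this follows from (F3) at the lower barrier. For $x'>L/2$, optional stopping and (F2) show that the level $x'-1$ is reached with probability at most $Cw/L$. We then apply (F3) at the upper barrier. Summing over $x'=x-k$ with weights $e^{-k}$ gives (11).

For $t\le1$, (12) follows from (11). For $t\ge1$, (F1) bounds the probability of survival to time $tL^2$ by $C(\ell/L)e^{-ct}$. By (F3), the remaining weighted time is at most $Cz$.

*Proof of (13).* The bound is trivial for $w\ge L/4$, so let $w<L/4$. If $r\le L^2/\ell^2$, the last inequality in (F1) gives $q_r\le Ce^{-c\ell^2}$. For larger $r$, split $[0,r]$ into thirds. Apply the first inequality in (F1) to the first third and to the time-reversed last third. Apply the second inequality to the middle third. This gives $q_r\le Cwzr^{-3/2}$.

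*Proof of (14).* Let $\zeta$ be the first passage time above $x_0=L-3\sqrt L$. Fix $\xi>0$ and put $\beta=\sqrt{2\xi/\kappa}$. The equation $\log\mathrm E[e^{\rho S_1}]=\xi/L^2$ has roots $\rho_\pm=\pm(\beta+o(1))/L$. Stop the martingale
$$
e^{-\xi r/L^2}\big(e^{\rho_+(S_r+a)}-e^{\rho_-(S_r+a)}\big)
$$
when $S$ leaves $(-a,x_0)$. Its initial value is $(2\beta+o(1))a/L$. By (F2), the lower exit and the upper overshoot contribute $O(1/L)$. Since $a\to\infty$,
$$
\mathrm E\big[e^{-\xi\zeta/L^2};\ \zeta\text{ precedes the lower exit}\big]=\frac aL\Big(\frac\beta{\sinh\beta}+o(1)\Big).
$$
The martingale $S_r$ gives the corresponding formula for $\xi=0$.

Times before $\zeta$ have weight at most $e^{-2\sqrt L}$ and are negligible. So are overshoots exceeding $\sqrt L$, by (F2). We may thus assume that $S_\zeta\in[L-3\sqrt L,\,L-2\sqrt L]$.

In the next $L^{3/2}$ time units, the process reaches the lower barrier with probability at most $Ce^{-c\sqrt L}$. It avoids the upper barrier with probability $O(L^{-1/4})$. By (F3) and Riemann sums, the expected weighted time in this period is $(c_0+o(1))z$, and that after it is $o(z)$.

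Hence the measure $q_r(0,x)\,dr$, in the variable $r/L^2$, has Laplace transform
$$
\frac{c_0az}{L}\Big(\frac{\beta}{\sinh\beta}+o(1)\Big).
$$
Since $a\sim2\ell$, the continuity theorem gives (14).

### B. Early Paths

Let $\mathcal P^+$ be the set of paths that start at a sample, end at time $-t_0$, last at most $s_n$, and keep their running cost in $(-a_+,b_+)$.

To obtain a subfamily with distinct endpoints, use the embedding with $\varepsilon=e^{-\ell^2/2}$. Allow immigration during $[-t_0-s_n,-t_0]$, and delete particles that leave $(-a_-,b_-)$. Let $\mathcal P^-$ be the set of particles alive at time $-t_0$.

By (10), the expected number of particles created is at most $Cs_n^2e^{b_-}$. The embedding therefore fails with probability at most $e^{-\ell^2/3}$ for large $n$. If it succeeds, then $\mathcal P^-\subset\mathcal P^+$.

Let $N^\pm(x,I)$ count the members of $\mathcal P^\pm$ with cost at most $x$ and duration in $L^2I$. We omit $I$ when $I=[0,\infty)$. Put
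$$
\nu(x)=2c_0\mu\, e^x\,\ell z(x)/L.
$$
By (10) and (11), $\mathrm E[N^+(x)]\le C\nu(x)$ for every $x$. By (10), (12) and (14), uniformly in $x\in\mathcal R$,
$$
\mathrm E[N^\pm(x,I)]=(\pi(I)+o(1))\,\nu(x). \tag{15}
$$
For $N^-$, thinning inserts one factor $1-\varepsilon$ for the sample and one for each jump. This changes the mean by at most $C\varepsilon s_n^2e^x=o(\nu(x))$.

The variable $N^-(x,I)$ is a Poisson sum over independent immigrant families. Its variance is its mean plus the expected number of ordered pairs of distinct counted particles in the same family. We bound the latter using the full birth rate $\lambda$.

A particle of cost $y$ has on average at most $e^{x-y}q_r(y,x)$ counted descendants after time $r$. Let $\mathcal G$ be the occupation measure of the killed process started at $0$. By (F3), $\mathcal G([y-1,y])\le Cw$. Decompose each pair at its splitting time, taking $q_r=0$ outside the strip. By (11) and (13), the expected number of pairs is at most
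$$
2\lambda\mu\int\mathcal G(dy)\,e^{y}\Big(\int_0^\infty e^{x-y}q_r(y,x)\,dr\Big)\,\mathrm E\Big[e^{x-y+Z}\sup_r q_r(y-Z,x)\Big]
$$
$$
\le \frac{Ce^{2x}z^2\ell^3}{L^4}\int\mathcal G(dy)\,e^{-y}w^4\le\frac{Ce^{2x}z^2\ell^3e^{a_-}}{L^4}.
$$
Since $e^{a_-}=L^2e^{-\sqrt\ell}$ and $\nu(x)\ge\sqrt n$ on $\mathcal R$, we obtain
$$
\mathrm{Var}\big(N^-(x,I)\big)\le C\ell e^{-\sqrt\ell}\,\nu(x)^2\qquad(x\in\mathcal R). \tag{16}
$$

### C. Excluding the Other Paths

We first exclude very long paths. Let $f(r)=c_2\min(r/L^2,r^{1/3})$, with $c_2\le1$ a small constant. Fix $r\ge s_n$ and write $f=f(r)$.

By (4), except with probability $(1+2\mu r)e^{-f}$, every path ending at $(j,0)$ and every path from a sample in $[-2r,0]$ has cost above $-f$. A complete path with duration in $[r,2r]$ and cost at most $L+f$ must then keep its running cost in $[-f,L+2f]$. By (10) and (F1), the expected number of such paths is at most
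$$
Cr\,e^{f}e^{-cr/(L+2f)^2}\le Cre^{-f}.
$$
The last step holds for small $c_2$, because $r/(L+2f)^2\ge f/(9c_2)$.

For large $n$ and all $r\ge s_n$, we have $r\le e^{f(r)/4}$ and $f(2r)\ge2^{1/3}f(r)$. Summing over dyadic ranges gives, for $s\ge s_n$,
$$
\mathrm P\big(\text{some complete }p\text{ has }|p|\ge s\text{ and }V(p)\le L+f(s)\big)\le Ce^{-f(s)/2}. \tag{17}
$$

Let $\mathcal B$ be the event that all of the following hold:

- no complete path lasts $t_0$ or less;
- no complete path lasting $s_n$ or more has cost at most $L+\ell^2$;
- every path from a sample in $[-s_n,0]$ has cost above $-a_+$;
- every path ending at $(j,0)$ has cost above $-\ell^2/2$.

By (3), (4) and (17), $\mathrm P(\mathcal B^c)\le C\ell^3e^{-\sqrt\ell}$. On $\mathcal B$, every complete path of cost at most $L+\ell^2/2$ has its early part in $\mathcal P^+$.

### D. Late Paths and the Limit Law

Let $V_1,V_2,\dots$ be the costs of the paths of duration $t_0$ that end at $(j,0)$. The size of a BRW at time $t_0$ has second moment at most $2e^{2\lambda t_0}=n^{o(1)}$. So, except with probability $O(n^{-1/2})$, these paths start at distinct nodes and form a BRW of rate $\lambda$ in reversed time.

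The early configuration is independent of these paths, and its law is invariant under relabeling nodes. With the same error probability, we may treat their starting nodes as i.i.d. uniform.

By (10), the BRW at time $1$ satisfies $\mathrm E\sum e^{-V}=1$ and $\mathrm E\sum Ve^{-V}=0$. Moreover, $\sum(1+V^2)e^{-V}$ has a finite second moment, and the BRW never dies out. Under these conditions, the derivative martingale $\sum Ve^{-V}$ converges almost surely along integer times to a limit $D\in(0,\infty)$ [15], [8].

Let $J=[2\ell^3,L^{1/3}]$ and $J'=[3\ell^3,L^{1/3}/2]$. Uniformly over integer times in $[t_0/2,t_0]$, the BRW satisfies
$$
\sum_{V\notin J'}(\ell^2+|V|)e^{-V}\to0\quad\text{in probability}. \tag{18}
$$
Indeed, for fixed $y$, all costs stay above $-y$ with probability at least $1-e^{-y}$. By (10) and (F1), the sum restricted to such particles has mean at most $C_y\ell^3/\sqrt{t_0}+o(1)$, which tends to $0$.

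For $|y|\le\ell^2/3$, put $x_i=m_n+y-V_i$. Then
$$
\nu(x_i)/n=2c_0\mu\,e^{y}z(x_i)e^{-V_i},\qquad z(x_i)\le C(\ell^2+|V_i|). \tag{19}
$$
If $V_i\in J$, then $x_i\in\mathcal R$ and $z(x_i)=(1+o(1))V_i$ uniformly.

Call a complete path *regular* if its early part is in $\mathcal P^-$ and its late cost is in $J$. Each late path extends to at most one regular path. Given the early configuration and the late costs, these extensions are independent. For $V_i\in J$, the extension has cost at most $m_n+y$ and early duration in $L^2I$ with probability $N^-(x_i,I)/n\le\varepsilon$.

For fixed $y$, equations (15), (16), (18) and (19) give
$$
\sum_{V_i\in J}\frac{N^-(x_i,I)}n-2c_0\mu\,e^y\,\pi(I)\,D\to0\quad\text{in probability}.
$$
Apply the Poisson limit theorem for independent rare events, conditionally, and recall that $t_0=o(L^2)$. The points $(V(p)-m_n,\,|p|/L^2)$ of regular paths converge, on every set $(-\infty,y]\times[0,\infty)$, to a Poisson process with random intensity
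$$
2c_0\mu D\,e^y\,dy\otimes\pi .
$$
This process has a unique point with least first coordinate. The second coordinate of that point has law $\pi$.

It remains to consider nonregular paths of cost at most $m_n+y$ with early part in $\mathcal P^+$. Given the late costs, their expected number on the event that the embedding succeeds is at most
$$
o(1)\sum_{V_i\in J}\frac{\nu(x_i)}n+C\sum_{V_i\notin J}\frac{\nu(x_i)}n .
$$
The first term uses (15), together with $\mathrm E[N^-(x);\text{failure}]=o(\nu(x))$, which follows from (16) and Cauchy–Schwarz. By (18) and (19), both terms tend to $0$ in probability.

Since $\mathrm P(\mathcal B)\to1$, the minimizing path is regular with probability tending to $1$. Hence $X-m_n$ is tight, and $T/L^2$ converges in law to $\pi$.

### E. Convergence of the Mean

We first show that
$$
\mathrm P(X>m_n+y)\le Ce^{-cy}\qquad(0\le y\le\ell^2/3). \tag{20}
$$
A Poisson sum $N$ of nonnegative terms satisfies $\mathrm P(N\le\mathrm E[N]-s)\le e^{-s^2/(2\mathrm{Var}(N))}$. By (15) and (16), except with probability $Ce^{-c\ell^2}$, the couplings succeed and $N^-(x)\ge\nu(x)/2$ for every integer $x\in\mathcal R$. Up to this error, (19) gives
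$$
\mathrm P(X>m_n+y)\le\mathrm E\big[e^{-ce^yD'}\big],\qquad D'=\sum_{V_i\in J}V_ie^{-V_i}.
$$

To bound $D'$ from below, fix $B$ with $\mathrm P(0\le Z\le B)>0$, and let $r=\lfloor y/4\rfloor$. By time $r$, the root of the late BRW has a Poisson number of children with error in $[0,B]$, with mean proportional to $r$. Their costs at time $r$ lie in $[r-B,r]$.

From time $r$ on, these children generate independent BRWs. By (18) and the positivity of $D$, each contributes at least $ce^{-r}$ to $D'$ with probability at least $1/2$. Therefore $\mathrm P(D'<ce^{-y/4})\le Ce^{-cy}$, and (20) follows.

Now let $0\le t\le\ell^3$ and $y=\min(c_1t/2,\,\ell^2/3)$. By (4), all paths ending at $(j,0)$ have cost above $-y$, except with probability $e^{-y}$. Count the complete paths that respect this bound, have cost at most $m_n+y$, and have an early part in $\mathcal P^+$ lasting more than $tL^2$. By (10), (12) and (19), their expected number is at most
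$$
Ce^{y-c_1t}\,\mathrm E\big[\ell^2+|S_{t_0}|;\ \inf_{s\le t_0}S_s\ge-y\big]\le C(1+y)e^{y-c_1t}.
$$
The last step uses (F1), optional stopping and (F2). Combining this with (20) and the bound on $\mathrm P(\mathcal B^c)$,
$$
\mathrm P(T>tL^2+t_0)\le Ce^{-ct}+C\ell^3e^{-\sqrt\ell}.
$$
The last term integrates to $o(1)$ over $t\in[0,\ell^3]$.

For $s\ge s_n$, we use (17), (20), and (7) with $X\le A'$:
$$
\mathrm P(T>s)\le Cs^{-2}+C\min\big(e^{-c\ell^2},\,L^6/f(s)^6\big).
$$
Splitting at $s=L^{12}$ shows that the integral of this bound over $[s_n,\infty)$ tends to $0$. Thus $T/L^2$ is uniformly integrable, and its mean converges. Undoing the rescaling completes the proof of the following result.

**Theorem 3.** *In the fully connected network, suppose that $M$ is finite on $\mathbb R$ and $v=1$. Let $\theta_*$ attain the infimum in (1), and put $\kappa=\lambda\theta_*^2M''(\theta_*)$. Then*
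$$
\frac{\kappa T}{\log^2n}\to H\ \text{ in distribution},\qquad \Delta\sim\frac{\log^2n}{3\kappa},
$$
*where $\mathrm E[e^{-\xi H}]=\sqrt{2\xi}/\sinh\sqrt{2\xi}$. The perceived age remains logarithmic: the sequence $\theta_*X-(\log n+\log\log n-\log\log\log n)$ is tight.*

## V. The General Network Setting

We now allow any topology with incoming rates at most $\lambda$. Assume that $\mathrm E[Z]=0$ and $\Delta^\circ<\infty$.

**The bound.** Clearly $T\ge A$. A complete path of duration $A$ with fewer than $n$ jumps can be chosen without looking at the errors. Its gain has mean zero, so $\widehat\Delta\le\Delta^\circ$.

Suppose $v<1$, and choose $\theta$ with $w=\lambda M(\theta)/\theta<1$. By (5), the minimum cost is attained and $(1-w)T\le X+Y$. Since $M(\theta)\ge1$, we have $\mathrm E[Y]\le1/\theta\le w/\lambda$. Letting $w\downarrow v$ gives $(1-v)\Delta\le\widehat\Delta+v/\lambda$.

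**Sharpness.** Suppose $v\le1$, and fix $r\ge1$ with $r(1-v)<1$. Choose $r'>r$, $\lambda'<\lambda$ and $0<u<v\lambda'/\lambda$ such that $r'(1-u)<1$.

Feed node $j$ by two otherwise disjoint directed lines, each with $k$ links. Only the first node of each line samples. The sampling and link rates equal $\epsilon$ on the first line and $\epsilon/r'$ on the second.

Make each node of the second line, other than $j$, a member of its own fully connected cluster of rate $\lambda'$. Take the clusters large enough for (R) to hold with gain rate $u$. For small $\epsilon$, all incoming rates are at most $\lambda$.

The shortest complete paths through the two lines last $\Gamma_1/\epsilon$ and $r'\Gamma_2/\epsilon$, where each $\Gamma_i$ is a sum of $k+1$ independent unit exponentials. Fix $k$ and let $\epsilon\to0$. Applying (5) to the first line, with $\epsilon$ in place of $\lambda$, shows that every complete path through it costs at least $(\Gamma_1-o_{\mathrm P}(1))/\epsilon$.

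On the second line, use (R) to replace each wait at a cluster node by a loop inside its cluster. With probability tending to $1$, this gives a complete path of cost at most
$$
\big(r'(1-u)\Gamma_2+r'\Gamma_0\big)/\epsilon,
$$
where the unit exponential $\Gamma_0$ accounts for the final wait at $j$.

Now take $k$ large and then $\epsilon$ small. Since $r'(1-u)<1$, with probability arbitrarily close to $1$ the node holds a packet from the second line. In that case $T\ge r'\Gamma_2/\epsilon$. As $\Gamma_2/(k+1)\to1$ and $\Delta^\circ\le(k+1)/\epsilon$, we obtain $\Delta\ge r\Delta^\circ$. Also, $\Delta^\circ$ is proportional to $1/\epsilon$. Together, the two parts give the last theorem.

**Theorem 4.** *Let $\mathrm E[Z]=0$. If $v<1$, then in every network with incoming rates at most $\lambda$, every node with $\Delta^\circ<\infty$ satisfies*
$$
\widehat\Delta\le\Delta^\circ\le\Delta\le\frac{\widehat\Delta+v/\lambda}{1-v}.
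$$
*The factor $1/(1-v)$ is optimal. If $v\le1$ and $r(1-v)<1$, there are such networks with $\Delta\ge r\Delta^\circ$ and $\Delta^\circ$ arbitrarily large.*

A node that knows $\lambda$ and $v<1$ can therefore bound its true average AoI from its perceived average AoI, without knowing the topology.

## VI. Numerical Results

We evaluate the formulas for the fully connected network with $Z\sim\mathcal N(0,\sigma^2)$. Optimality in this section refers to the coefficient of $\log n$, with parameters fixed as $n\to\infty$.

**The optimal gossip rate.** Here $v=\sqrt e\,\lambda\sigma$, and $\kappa=2/\sigma$ at the threshold. Below it, write $\lambda\sigma=xe^{-x^2/2}$ with $x=\sigma\theta\in(0,1)$. Theorem 1 gives
$$
\Delta\sim\frac{\sigma\log n}{x(1-x^2)},\qquad \frac{\widehat\Delta}{\Delta}\to1-x^2 .
$$
This is an explicit timeliness–credibility curve. The true AoI is smallest at $x=1/\sqrt3$, where $\Delta\sim\frac{3\sqrt3}{2}\sigma\log n$ and nodes perceive two thirds of their true age. The critical rate is only about 24% above this optimal rate.

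In the spirit of [2], one may let the variance be a decreasing function of the mean rest time, $\sigma^2=h(1/\lambda)$. The AoI is then logarithmic exactly when $e\lambda^2h(1/\lambda)<1$.

**The optimal discount.** Suppose each receiver subtracts a constant $d$ from every received stamp. Applying Theorem 1 to $Z-d$ gives $\Delta\sim(\log n)/\varphi(\theta)$, where
$$
\lambda e^{\sigma^2\theta^2/2-d\theta}=\theta,\qquad \varphi(\theta)=\theta\Big(1+\log\frac\lambda\theta-\frac{\sigma^2\theta^2}2\Big).
$$
Every $\theta>0$ with $\varphi(\theta)>0$ is the smaller root for exactly one $d$. The function $\varphi$ is concave, and is maximized at the solution $\theta_0$ of $\theta_0e^{3\sigma^2\theta_0^2/2}=\lambda$. The best constant discount is therefore $d=2\sigma^2\theta_0$, and it gives
$$
\Delta\sim\frac{\log n}{\theta_0(1+\sigma^2\theta_0^2)}.
$$
This restores logarithmic AoI at every gossip rate.

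The table lists limiting values of the average AoI divided by $\sigma\log n$. They are computed from the formulas above, not simulated.

| $\lambda\sigma$ | Error-free | Perceived | True | True, best discount |
|---|---|---|---|---|
| 0.1 | 10.00 | 9.95 | 10.05 | 10.05 |
| 0.3 | 3.33 | 3.17 | 3.52 | 3.46 |
| 0.5 | 2.00 | 1.67 | 2.60 | 2.19 |
| 0.6 | 1.67 | 1.11 | 5.74 | 1.87 |
| 1 | 1.00 | $-\infty$ | $\infty$ | 1.25 |
| 10 | 0.10 | $-\infty$ | $\infty$ | 0.35 |

## VII. Conclusion

When time stamps decide which packets survive, unbiased errors no longer average out. For i.i.d. per-hop errors and the largest-stamp rule, their effect is governed by $v$. With light-tailed errors, the true AoI of fully connected gossip passes from order $\log n$, through order $\log^2n$, to infinity as $v$ crosses $1$. For unbiased errors below the threshold, $1/(1-v)$ is the exact worst-case loss factor over topologies with incoming rates at most $\lambda$, up to an additive constant.

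We have not treated errors whose variance depends on each realized rest time, as in [2], or protocols that use more information than the stamp. The behavior in a window around $v=1$ that shrinks with $n$ is also open.
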